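# Optimal Unbiased Private Quantization: NP-Hardness and Approximation Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

An unbiased private quantizer maps a number in $[-1,1]$ to one of $m$ bins, preserving its mean and satisfying $\epsilon$-local differential privacy. Choosing the bins and probabilities that minimize the error is a non-convex problem. Existing methods use grid search or local solvers and do not guarantee a global optimum. We study the complexity of this problem for finitely supported input distributions and rational $e^\epsilon$. For every fixed $\epsilon>0$, minimizing the mean absolute error is NP-hard. However, for the mean absolute error, the variance, or any other fixed integer moment of the absolute error, a quantizer within a factor $1+\delta$ of optimal can be computed in time $(N/\delta)^{O(\min\{1/\delta,\,e^\epsilon\})}$, where $N$ is the instance size with $m$ in unary. This quantizer has at most $m$ bins and is exactly unbiased and exactly $\epsilon$-private. The scheme is fully polynomial at each fixed privacy level, and polynomial for each fixed $\delta$ when $\epsilon$ is part of the input. For fixed $\epsilon$, we also obtain a fully polynomial scheme for the worst-case variance.

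## 1 Introduction

A client in federated analytics often has to report a number under three constraints. The report must be private. It must take only a few values, so that it is cheap to send. It must also be unbiased, so that errors cancel when reports are averaged. The basic design problem is to find the most accurate mechanism that satisfies all three.

Three recent works attack this problem numerically. 1) The *Minimum Variance Unbiased* mechanism (MVU) of Chaudhuri et al. [2022] minimizes average variance with a non-convex solver, and relaxes unbiasedness on difficult instances. 2) The mechanism OPTM of Cai et al. [2024], our starting point, targets the mean absolute error (MAE) under a given input distribution. It minimizes a linear upper bound over a restricted family and chooses the bins by grid search. 3) The *N-output* mechanisms of Baek et al. [2025] are found by a nonlinear solver and compared with a lower bound that ignores the limit on outputs. These works leave open whether the best $m$-bin mechanism can be computed efficiently, even approximately.

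Without privacy, an input is rounded to its two neighboring bins, and dynamic programming can place the bins from left to right. With privacy, every input uses every bin. Moving one bin therefore changes the mean of every input, and that approach fails.

Our contributions, for finitely supported input distributions and rational $e^\epsilon$, are as follows.

1. We show that every quantizer is dominated by one that slides a window of unit length along a sorted list of bins of total length at most $\min\{m,24e^\epsilon\}$ (Lemmas 1–3).
2. For every fixed integer moment of the absolute error, we give a $(1+\delta)$-approximation that optimizes the bins, their range and their probabilities together (Theorem 1). It runs in polynomial time if either $\epsilon$ or $\delta$ is fixed. This covers the design problems behind OPTM and MVU.
3. We prove that exact MAE minimization is NP-hard at every fixed privacy level (Theorem 2). Unless P = NP, no linear program that can be constructed in polynomial time solves it.
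4. For fixed $\epsilon$, we extend the algorithm to the worst-case variance over the whole interval (Theorem 3).

## 2 Related Works

**Private quantization.** Besides the methods above, there are explicit mechanisms with few parameters [Duchi et al., 2018; Youn et al., 2023]. Baek et al. [2025] show that limiting the number of outputs makes the design problem non-convex. We know of no earlier hardness result or approximation scheme for it. The complexity of locally private channel design has been studied for a different objective, hypothesis testing [arXiv:2612.28090].

**Removing one constraint.** Without privacy, dynamic programming finds unbiased quantizers of minimum variance [Zhang et al., 2017; Ben-Basat et al., 2024]. Without unbiasedness, it finds optimal private randomizers [Ghazi et al., 2023]. Without a limit on the bins, the problem is convex and can be solved on a grid [Badanidiyuru et al., 2023; Baek et al., 2025]. In that case the minimax variance has a closed form for small $\epsilon$ [arXiv:2612.46025].

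**Techniques.** Lemma 2 is a version of the known staircase structure of optimal mechanisms [Kairouz et al., 2016; Badanidiyuru et al., 2023]. Its windows are the shadows of point masses in the sense of Beiglböck and Juillet [2016]. Lemma 6 uses the shifting technique of Baker [1994] and Hochbaum and Maass [1985]. Rounding the states of a dynamic program goes back at least to Ibarra and Kim [1975].

## 3 Problem Formulation

A *quantizer* has real bins $B_1,\dots,B_m$ and outputs $B_i$ with probability $P_x(i)$ on input $x\in[-1,1]$. It is *unbiased* if $\sum_iP_x(i)B_i=x$ for all $x$. The bins may lie anywhere on the real line.

An instance consists of a set $\mathcal X\subset[-1,1]$ of $n$ rational inputs, rational probabilities $\pi_x$, a bound $m\ge2$ in unary, and a rational $K=e^\epsilon>1$. Its bit length is $N$. We include $\pm1$ in $\mathcal X$, with probability zero if necessary. For a fixed integer $p\ge1$, the error is
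$$\mathrm{Err}=\Big(\sum_{x\in\mathcal X}\pi_x\sum_iP_x(i)\,|B_i-x|^p\Big)^{1/p}.$$
This is the MAE for $p=1$ and the square root of the average variance for $p=2$. We write $\mathrm{OPT}$ for its infimum over unbiased $\epsilon$-private quantizers with at most $m$ bins. Implied constants may depend on $p$, and $a=(1\pm\theta)b$ means $|a-b|\le\theta|b|$.

### 3.1 Background: differential privacy

A quantizer is *$\epsilon$-private* if $P_x(i)\le KP_{x'}(i)$ for all $x,x',i$. Linear interpolation between consecutive inputs preserves privacy and unbiasedness, so it suffices to specify $P_x$ for $x\in\mathcal X$. Throughout, $\eta=1/(K-1)$.

### 3.2 Quantizers as designs

**Definition 1.** A *design* consists of a finite measure $\nu$ on $\mathbb R$ with at most $m$ atoms and, for each $x\in\mathcal X$, a probability measure $w_x\le\nu$ with mean $x$. The mass of an atom of $\nu$ is its *capacity*. Put
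$$A=\nu(\mathbb R),\qquad S=\int b\,d\nu,\qquad Z=1+\eta A,\qquad \lambda_x=w_x+\eta\nu .$$
On input $x$, the design draws $b$ from $\lambda_x/Z$ and outputs $Zb-\eta S$.

**Lemma 1.** *Every design gives an unbiased $\epsilon$-private quantizer with at most $m$ bins. Every such quantizer agrees on $\mathcal X$ with one given by a design.*

The mean of $\lambda_x/Z$ is $\tilde x=(x+\eta S)/Z$, and the output minus $x$ equals $Z(b-\tilde x)$. Hence
$$\mathrm{Err}^p=Z^{p-1}\sum_x\pi_x\int|b-\tilde x|^p\,d\lambda_x,\qquad \tilde x=x+\frac\eta Z\int(b-x)\,d\nu. \tag{1}$$

Let $Q:[0,A)\to\mathbb R$ list the atoms of $\nu$ in increasing order, each on a half-open interval whose length is its capacity. A *window* is an interval $[t,t+1)\subset[0,A)$. We identify it with the law of $Q$ at a uniform point of the interval.

**Lemma 2.** *In any design, each $w_x$ can be replaced by a window with mean $x$ without increasing the error at $x$. These windows move right as $x$ increases.*

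**Lemma 3.** *Any design can be replaced by one with $A\le\min\{m,24K\}$ without increasing the error at any input.*

### 3.3 Special cases

Unit capacities at $\pm1$ give the two-output mechanism of Duchi et al. [2018]. Unit capacities at more points give stochastic rounding followed by randomized response. The piecewise mechanism of Wang et al. [2019] is a limit in which $\nu$ is uniform on an interval. By Lemma 1, MVU and OPTM are also designs whenever they meet their constraints exactly.

## 4 Optimal Mechanism

We first show that the error is stable under relative perturbations. We then reduce approximate optimization to a shortest path problem, and finally show that exact optimization is hard. We may assume that $\delta$ is a rational number below a small constant.

### 4.1 Performance measure

Define $U\ge0$ by $U^p=Z^{p-1}\sum_x\pi_x\int|b-x|^p\,d\lambda_x$.

**Lemma 4.** *(a) Every design satisfies*
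$$2\eta\le\eta\sum_x\pi_x\int|b-x|\,d\nu\le U\le(2+A/K)\,\mathrm{Err}.$$
*(b) Let $A\le100K$, and let $\lambda_x$ consist of masses $\lambda_x(s)$ at points $b_s$, which may repeat. Suppose that $\theta\le1/2$ and, for all $x$ and $s$,*
$$\lambda'_x(s)=(1\pm\theta)\lambda_x(s),\quad Z'=(1\pm\theta)Z,\quad|b'_s-b_s|\le\theta|b_s-x|,\quad|c_x-\tilde x|\le\frac\theta Z\int|b-x|\,d\lambda_x .$$
*Then $\big(Z'^{\,p-1}\sum_{x,s}\pi_x\lambda'_x(s)|b'_s-c_x|^p\big)^{1/p}=(1\pm O(\theta))\,\mathrm{Err}$.*

Near-optimal quantizers may have remote bins of tiny probability. The next lemma bounds the precision they need. Call a rational number *short* if its length is at most a fixed polynomial in $N$ and $\log(1/\delta)$.

**Lemma 5.** *Let a design have $A\le\min\{m,24K\}$ and $\mathrm{Err}\le4K\eta$. There is a design with short atoms and capacities, total capacity at most $\min\{m+1,25K\}$, and error at most $(1+\delta)\mathrm{Err}$. Its construction does not depend on $\pi$.*

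### 4.2 Near-optimal quantization as a shortest path

**Cutting the list into blocks.** When $K$ is large, the list $[0,A)$ can be long. We separate it by enlarging a few existing bins.

**Lemma 6.** *Let $L=\lceil1/\delta\rceil$. At the cost of a factor $1+8/L$ in error, the design of Lemma 5 can be changed so that $A\le75K$ and the following hold. The list $[0,A)$ splits into at most $m+2$ intervals, called blocks, each of length at most $\min\{L,25K\}+2$. Each $w_x$ is a window inside one block. All atoms, capacities and endpoints are short.*

We fold each block into rows of unit length. A window then consists of the end of one row and the beginning of the next, and both of its endpoints lie in the same column. A block can therefore be processed column by column. Put
$$H=\min\{L,\lceil25K\rceil\}+3,\qquad T=n+m+1,\qquad\gamma=\frac{\delta}{2(m+2)HT}.$$

**Approximate sums.** A pair $\mathsf u=(a,b)$ stands for a measure with mass $a$ and mean $b$. Its *coordinates* are $a$ and the $n$ numbers $a(b-x)$, $x\in\mathcal X$. We write $\mathsf u\approx\mathsf u_1+\mathsf u_2$ if
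$$|\mathsf u-\mathsf u_1-\mathsf u_2|\le\gamma(|\mathsf u_1|+|\mathsf u_2|)$$
holds in every coordinate. Let $\mathcal R$ consist of $0$ and the powers of $1+\gamma/10$ in $[2^{-\Lambda},2^\Lambda]$, where $\Lambda$ is a sufficiently large polynomial in $N$ and $\log(1/\delta)$. The *grid* consists of the pairs $(a,x\pm r)$ with $a,r\in\mathcal R$ and $x\in\mathcal X$. Its size is $(N/\delta)^{O(1)}$.

**Plans.** A *plan* has at most $m+2$ blocks, each an array of $H$ rows and $T$ columns. Its cells are numbered $s=1,2,\dots$, row by row and block by block. Cell $s$ is labeled by four grid pairs and two integers. These are a *piece* $\mathsf p_s=(a_s,b_s)$, a left sum $\mathsf l_s$, a right sum $\mathsf r_s$, a running sum $\mathsf z_s$, and counters $n_s,m_s$. We set $n_s=0$ for $s\le0$. The labels must satisfy the following constraints.

- **(C1)** At the start of a row, $\mathsf l_s$ has mass zero. At the end of a row, $\mathsf r_s=\mathsf p_s$. Within a row, $\mathsf l_{s+1}\approx\mathsf l_s+\mathsf p_s$ and $\mathsf r_s\approx\mathsf p_s+\mathsf r_{s+1}$.
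- **(C2)** $\mathsf z_1=\mathsf p_1$ and $\mathsf z_s\approx\mathsf z_{s-1}+\mathsf p_s$. The last running sum $(A^*,b^*)$ has $A^*\le75K$.
- **(C3)** $m_s$ is the number of runs of equal values in $b_1,\dots,b_s$, and $m_s\le m$.
- **(C4)** $n_s$ is nondecreasing, ends at $n$, and equals $n_{s-1}$ in the last row of each block.
- **(C5)** Every input $x$ whose rank in $\mathcal X$ lies in $(n_{s-1},n_s]$ satisfies $(1,x)\approx\mathsf r_s+\mathsf l_{s+T}$.

An input as in (C5) *uses* the cells $s,\dots,s+T-1$. Thus cell $s$ is used by the inputs with rank in $(n_{s-T},n_s]$. With $Z^*=1+\eta A^*$ and $c_x=x+\eta A^*(b^*-x)/Z^*$, the *score* of the plan is given by
$$\mathrm{Score}^p=(Z^*)^{p-1}\sum_sa_s\sum_x\pi_x\big(\eta+\mathbf 1\{x\text{ uses }s\}\big)|b_s-c_x|^p. \tag{2}$$

**Lemma 7.** *(a) The design of Lemma 6 yields a plan with $\mathrm{Score}\le(1+O(\delta))\mathrm{Err}$.*

*(b) From any plan, one can compute in polynomial time a design with $\mathrm{Err}\le(1+O(\delta))\mathrm{Score}$.*

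**Complete optimization.**

> **Algorithm 1: near-optimal private quantizer**
> 1. For each grid pair $(A^*,b^*)$, find a plan of minimum score with that last running sum, by a shortest path over the columns.
> 2. Convert the best plan into a design by Lemma 7(b).
> 3. Return the quantizer of Definition 1.

**Theorem 1.** *Fix an integer $p\ge1$. Given an instance and $\delta\in(0,1)$, one can deterministically compute an unbiased $\epsilon$-private quantizer on $[-1,1]$, with at most $m$ bins and error at most $(1+\delta)\mathrm{OPT}$, in time*
$$(N/\delta)^{O(\min\{1/\delta,\;e^\epsilon\})}.$$

### 4.3 Exact optimization is NP-hard

**Theorem 2.** *Fix any $\epsilon>0$ with $e^\epsilon$ rational, and let $p=1$. It is NP-hard to decide whether $\mathrm{OPT}$ is at most a given rational number. Moreover, unless P = NP, no algorithm finds a $(1+\delta)$-optimal quantizer in time polynomial in $N$ and $\log(1/\delta)$.*

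The reduction puts a large weight on the input $0$. This fixes the first moment of the positive bins and limits their total probability, and that limit acts as a knapsack constraint. The next lemma makes this precise.

Let $e(x)=\sum_iP_x(i)(B_i-x)_+$, which is half the MAE at $x$. Let $\mathcal Y\subset(0,1)$ be a finite set with minimum $x_0$ and positive weights $\omega_x$ of sum $\Pi$. Take $\mathcal X=\mathcal Y\cup\{0,\pm1\}$. A *profile* is a step function $v:[0,1]\to[0,1/x_0]$. Put $\kappa=1/(1+2\eta)$ and
$$J(v)=\int_0^1\Phi(s,v(s))\,ds,\qquad\Phi(s,v)=\sum_{x\in\mathcal Y}\omega_x\big(\eta+\mathbf 1\{s<x\}\big)(1-xv)_+ .$$

**Lemma 8.** *There is an integer $C$, depending only on $K$, such that the following hold.*

*(a) Every design with $A\le24K$ has $d:=e(0)-\eta\ge0$. If $d\le1/C$, some profile with at most $m-2$ values satisfies*
$$\int_0^1v\le\kappa+Cd/x_0,\qquad J(v)\le\sum_{x\in\mathcal Y}\omega_xe(x)+C\Pi d .$$

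*(b) Let a profile $v$ have $m-2$ values, be positive on $[0,s^*)$ and zero on $[s^*,1]$ for some $s^*<1$, and satisfy $\int_0^1v=\kappa$. Then there are designs along which $e(0)\to\eta$ and $\sum_{x\in\mathcal Y}\omega_xe(x)\to J(v)$.*

## 5 Discussion

**Extension to worst-case variance.** When the input distribution is unknown, the usual objective is the largest variance over $[-1,1]$. The same plans handle it if the sums also record second moments.

**Theorem 3.** *Fix $\epsilon>0$ with $e^\epsilon$ rational. In time polynomial in $m$ and $1/\delta$, one can compute an unbiased $\epsilon$-private quantizer with at most $m$ bins whose worst-case variance on $[-1,1]$ is within a factor $1+\delta$ of the infimum over all such quantizers.*

**Scope.** These are complexity results. The exponents are large, so we do not propose Algorithm 1 as a practical solver and report no experiments. The hardness in Theorem 2 concerns exponentially small relative errors. By Theorem 1, it cannot extend to inverse-polynomial errors at fixed $\epsilon$ unless P = NP.

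## 6 Conclusion

For finitely supported inputs and every fixed rational $e^\epsilon>1$, minimizing the MAE of an unbiased private $m$-bin quantizer is NP-hard and has a fully polynomial approximation scheme. Two questions remain open. (i) Is exact optimization also hard for the variance? (ii) Is there a fully polynomial scheme when $\epsilon$ is part of the input?

## Appendix A: Proofs

### Proof of Lemma 1

The output of a design has mean $(x+\eta S)-\eta S=x$. An atom of capacity $\nu_i$ is drawn with probability between $\eta\nu_i/Z$ and $(1+\eta)\nu_i/Z$. The ratio of these bounds is $K$.

Conversely, take a quantizer and put $\mu_i=\min_{x\in\mathcal X}P_x(i)$ and $\rho=1-\sum_i\mu_i$. Since $P_1\ne P_{-1}$, we have $\rho>0$. Define
$$b_i=\rho B_i+\sum_j\mu_jB_j,\qquad\nu_i=\frac{\mu_i}{\eta\rho},\qquad w_x(i)=\frac{P_x(i)-\mu_i}{\rho}.$$
Privacy gives $w_x\le\nu$. The measure $w_x$ has mass one, and unbiasedness gives it mean $x$. Also $Z=1/\rho$ and $\eta S=Z\sum_j\mu_jB_j$. Hence $\lambda_x(i)/Z=P_x(i)$ and $Zb_i-\eta S=B_i$. ∎

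### Proof of Lemma 2

The mean of $[t,t+1)$ is continuous and nondecreasing in $t$. The first and last windows have the smallest and largest means among probability measures below $\nu$. So some window $I$ has mean $x$, and windows for larger inputs lie further right.

Put $f(s)=w_x(\{Q(s)\})/\nu(\{Q(s)\})\in[0,1]$. Subtract from the convex function $|b-\tilde x|^p$ its secant through the smallest and largest values of $Q$ on $I$. If these values coincide, subtract a supporting line there. Call the difference $h$. Then $h(Q)\le0$ on $I$ and $h(Q)\ge0$ off $I$, so $\int h(Q)(f-\mathbf 1_I)\ge0$.

The subtracted affine function contributes nothing to this integral, because $w_x$ and $I$ have the same mass and mean. Neither $Z$ nor $\tilde x$ depends on $w_x$, so (1) gives the claim. ∎

### Proof of Lemma 3

Translating all atoms and inputs by the same amount translates the output by that amount. We may therefore choose the origin freely. For $t\ge0$ put $F(t)=\int(b-t)_+\,d\lambda_x$. For $y\ge0$,
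$$\mathbb E(Zb-y)_+=F(y/Z).$$
We use two operations that preserve $S$, and hence the mean of $Zb$. For each we show that $F'(y/Z')\le F(y/Z)$ for $y\ge0$, where primes denote the new design. The mirror argument handles $\mathbb E(y-Zb)_+$ for $y\le0$. So the new output is smaller in convex order, and its error is no larger.

*Thinning.* If an atom has capacity above $1$, put the origin there and lower its capacity to $1$. The measures $w_x$ remain valid, $S$ and $F$ are unchanged, and $Z$ decreases. Since $F$ is nonincreasing, the required inequality holds. We may thus assume that all capacities are at most $1$, so that $A\le m$.

*Merging.* Suppose $A>24K$. Let $M$ be the set of values of $Q$ on $(A/3,2A/3)$. Then $\nu(M)\ge A/3$, and $\nu$ has mass at least $A/3-1$ on each side of $M$. Put the origin at the mean of $\nu|_M$, and replace $\nu|_M$ by an atom of capacity $1$ at $0$. This preserves $S$ and gives $Z'\le Z-\eta(A/3-1)$.

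To define $w'_x$, consider the first two units of $\nu$ to the right of $M$, and let $r$ be their largest point. Since $w_x$ has mass one, these two units contain a probability measure $\sigma_x\le\nu-w_x$. Replace the mass of $w_x$ at each positive $b\in M$ by the mixture of $0$ and $\sigma_x$ that has mean $b$. Treat negative points symmetrically. The total weight on $\sigma_x$ is at most one, and the same holds for its left counterpart and for $0$. So $w'_x\le\nu'$.

For $t\ge r$ we have $F'(t)=F(t)$. For $0\le t<r$ we have $F'(t)\le F(t)+t$. Indeed, a unit of mass at a positive $b\in M$ contributed at least $b-t$ before the replacement and contributes at most $b$ after it. The change in $\eta\nu$ does not increase $F$.

Now put $t=y/Z'$. If $t\ge r$, monotonicity of $F$ suffices. If $t<r$, we use $\nu([r,\infty))\ge A/3-3$ to get
$$F(y/Z)-F(t)\ge t\Big(1-\frac{Z'}Z\Big)\eta\Big(\frac A3-3\Big)\ge t\,\frac{(A/3-1)(A/3-3)}{(K-1)(K-1+A)}\ge t .$$
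The last step holds because the numerator is at least $35A^2/576$ and the denominator is at most $25A^2/576$. Thus $F'(y/Z')\le F(y/Z)$.

Merging keeps all capacities at most $1$ and strictly reduces the number of atoms. After finitely many steps, $A\le24K$. ∎

### Proof of Lemma 4

(a) Since $|w_1-w_{-1}|\le\nu$, we have $2=\int(b-x)\,d(w_1-w_{-1})\le\int|b-x|\,d\nu$. This is the first inequality. The second is Jensen's inequality. For the third, use $\lambda_x\ge(1+\eta)w_x$ and Jensen's inequality under $w_x$:
$$(1+\eta)|x-\tilde x|^p\le\int|b-\tilde x|^p\,d\lambda_x .$$
We have $Z/(1+\eta)=(K-1+A)/K\le1+A/K$. Minkowski's inequality therefore gives $U\le\big(1+(1+A/K)^{1/p}\big)\mathrm{Err}$.

(b) By Minkowski's inequality, moving the points changes the error in (1) by at most $\theta U$. By the inequalities of Minkowski and Jensen, so does moving the centers. Changing the masses and $Z$ costs a factor $1\pm\theta$. Part (a) gives $U\le102\,\mathrm{Err}$. ∎

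### Proof of Lemma 5

Lemma 4(a) gives $\mathrm{Err}\ge\eta/13$ and $\int|b|\,d\nu=O(K)$. Since $Z\le25K\eta$ and $\eta/Z\le1$, it follows that $Z=O(K)\,\mathrm{Err}$ and $|\tilde x|=O(K)$. Let $g$ be the smallest gap in $\mathcal X$, and let $\xi$ be a small power of two.

For an atom at $b_i$ with capacity $\nu_i$, let $\nu'_i$ be the multiple of $\xi$ in $(\nu_i,\nu_i+\xi]$. Round $\nu_ib_i$ to a nearest multiple $\sigma_i$ of $\xi^2$. Give the atom capacity $\nu'_i$ and position $\sigma_i/\nu'_i$.

The weights $w_x(i)\nu'_i/\nu_i$ have total mass in $[1,1+m\xi]$ and first moment within $m\xi^2$ of $x$. After normalization they form a probability measure below $\nu'$ with mean within $2m\xi$ of $x$. Now multiply all positions by $1+4m\xi$. The means for the inputs $1$ and $-1$ become at least $1$ and at most $-1$, respectively. We can then make every mean exact by mixing in one of these two measures with weight $O(m\xi/g)$. The result is a design.

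It remains to bound its error. Write $\vartheta$ for any quantity of absolute value at most $(Km/g)^{O(1)}\xi^{1/p}$, and put $\lambda'_x(i)=\lambda_x(i)\nu'_i/\nu_i$. The point $\nu_ib_i/\nu'_i$ is a convex combination of $b_i$ and $0$, so
$$\lambda'_x(i)\,\Big|\frac{\nu_ib_i}{\nu'_i}-\tilde x\Big|^p\le\lambda_x(i)\,|b_i-\tilde x|^p+(1+\eta)\,\xi\,|\tilde x|^p .$$
The final weights are at most $(1+\vartheta)\lambda'_x(i)$, because $\lambda'_x\ge\eta\nu'$. The final value of $Z$ is $(1+\vartheta)Z$, and the final center is $\tilde x+\vartheta$. So the final position minus the final center equals $(1+4m\xi)(\nu_ib_i/\nu'_i-\tilde x)+\vartheta$.

By (1) and Minkowski's inequality, the new error is at most $(1+\vartheta)\mathrm{Err}+Z\vartheta=(1+\vartheta)\mathrm{Err}$. A short $\xi$ makes this at most $(1+\delta)\mathrm{Err}$ and ensures $m\xi\le1$. ∎

### Proof of Lemma 6

If $A\le L$, use one block and apply Lemma 2. Otherwise choose $u$ uniformly in $[0,L)$. For every point $u+jL\in[0,A)$, $j\ge0$, add two units of capacity to the atom $Q(u+jL)$. Call the added measure $\nu^+$. It creates no new atom, has mass at most $4A/L$, and has expectation $2\nu/L$. So some $u$ satisfies
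$$\sum_x\pi_x\,\eta\int|b-\tilde x|^p\,d\nu^+\le\frac2L\sum_x\pi_x\int|b-\tilde x|^p\,d\lambda_x .$$
The left side is a step function of $u$ with short breakpoints, so $u$ can be taken short.

Keep the measures $w_x$. The new normalizer satisfies $Z'\le(1+4/L)Z$, and the center moves by $\eta\int(b-\tilde x)\,d\nu^+/Z'$. With the old centers, formula (1) gives error at most $(1+4/L)\mathrm{Err}$. By Hölder's inequality,
$$\Big|\eta\int(b-\tilde x)\,d\nu^+\Big|^p\le(4Z/L)^{p-1}\,\eta\int|b-\tilde x|^p\,d\nu^+ ,$$
so moving the centers adds at most $(4/L)\mathrm{Err}$.

The new list is the old one with constant stretches of length two inserted. Cut at their midpoints. There are at most $m+2$ blocks, each of length at most $L+2$, where $L<25K$. The total capacity is at most $3A\le75K$.

Apply Lemma 2. A window that straddles a cut lies within a constant stretch, so it can be slid to end at the cut without changing its law. Each window start solves a piecewise linear equation with short coefficients and can be taken short. ∎

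### Proof of Lemma 7

(a) Shift a block so that it starts at $0$. Collect the fractional parts of its two endpoints, of the jumps of $Q$, and of the window starts in it. There are at most $T$ of them. Add short numbers to obtain exactly $T$. These numbers cut each of $[0,1),\dots,[H-1,H)$ into $T$ cells.

A cell inside the block receives the piece consisting of its length and its value of $Q$. A cell beyond the block receives mass zero and repeats the last position. Each window is then $T$ consecutive cells and starts before the last row.

Let $\mathsf l_s$ be the exact mass and mean of the pieces before $s$ in its row. Let $\mathsf r_s$ be those of the pieces from $s$ to the end of the row, and $\mathsf z_s$ those of all pieces up to $s$. Let $n_s$ count the windows starting at or before $s$. All constraints now hold with exact sums. Every mass and every distance from a mean to an input is short. So each is zero or lies in $[2^{-\Lambda+1},2^\Lambda]$ for a suitable polynomial $\Lambda$.

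Round each pair $(a,b)$ as follows. Round $a$ down into $\mathcal R$. Move $b$ toward its nearest input so that their distance is rounded down into $\mathcal R$. For every $x\in\mathcal X$, this moves $b$ by at most $(\gamma/10)|b-x|$. Every coordinate therefore has relative error at most $\gamma/4$.

An exact identity $\mathsf u=\mathsf u_1+\mathsf u_2$ then has error at most $(\gamma/2)(|\mathsf u_1|+|\mathsf u_2|)$ in each coordinate, so the rounded pairs satisfy $\approx$. The pair $(1,x)$ is unchanged. Equal positions stay equal, so there are at most $m$ runs. We have obtained a plan, and Lemma 4(b) bounds its score.

(b) By induction, the result of $j$ nested approximate additions differs from the exact sum of its pieces by at most $((1+\gamma)^j-1)\sum|\mathsf p_s|$ in each coordinate. By the choice of $\gamma$, this is at most $\delta\sum|\mathsf p_s|$ for every sum in the plan.

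Let $\hat w_x$ be the measure formed by the pieces that $x$ uses. By (C1) and (C5), its mass is $1\pm O(\delta)$, and
$$\Big|\int(b-x)\,d\hat w_x\Big|\le\delta\int|b-x|\,d\hat w_x .$$
Scale down the mass on the side of $x$ with the larger moment until the two moments agree. The scaling factor is at least $(1-\delta)/(1+\delta)$. Then normalize. This gives a probability measure $w_x$ with mean exactly $x$, and changes each piece by a factor $1\pm O(\delta)$.

Let $\nu$ be the sum of all pieces multiplied by $1+O(\delta)$, with the constant chosen so that $w_x\le\nu$ for all $x$. By (C3), $\nu$ has at most $m$ atoms, so we have a design. By (C2),
$$A^*=(1\pm O(\delta))A,\qquad\Big|A^*(b^*-x)-\int(b-x)\,d\nu\Big|\le O(\delta)\int|b-x|\,d\nu .$$
In particular $A\le100K$. Lemma 4(b) applies and gives $\mathrm{Score}=(1\pm O(\delta))\mathrm{Err}$. ∎

### Proof of Theorem 1

The design with unit capacities at $\pm1$ has error at most $2+2\eta=2K\eta$ at every input. By Lemmas 1 and 3, some design with error at most $(1+\delta)\mathrm{OPT}$ therefore satisfies the hypotheses of Lemma 5. By Lemmas 5, 6 and 7, Algorithm 1 returns error at most $(1+O(\delta))\mathrm{OPT}$. Rescaling $\delta$ gives the stated guarantee. Privacy and unbiasedness are exact by Lemma 1.

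For the running time, fix $(A^*,b^*)$. Each constraint, and each cell's term in (2), involves only one of the following:

- one column, or two adjacent columns, of a block;
- the first and last columns of a block;
- one column of a block and the last cell of the preceding block.

Here we use (C4): throughout the first row of a block, $n_{s-T}$ equals the last counter of the preceding block.

Process the blocks in order, and each block column by column. A state records the labels of the current column, of the first column of the block, and of the last cell of the preceding block. Constraints are checked on transitions, and the terms of (2) are edge lengths. Constraints linking the first and last columns are checked when the last column is reached. A minimum-score plan is then a shortest path in a layered graph.

Each cell has $(N/\delta)^{O(1)}$ possible labels, so the graph has size $(N/\delta)^{O(H)}$. All numbers have polynomial length, and $H=O(\min\{1/\delta,K\})$. ∎

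### Proof of Lemma 8

Implied constants in this proof depend only on $K$.

(a) Put $\rho=1/Z\ge(K-1)/(25K)$, $\mu_i=\eta\rho\nu_i$, and $f_x(i)=w_x(i)/\nu_i\in[0,1]$. Then
$$P_x(i)=\mu_i\big(1+f_x(i)/\eta\big),\qquad\sum_i\mu_if_x(i)=\eta\rho,\qquad\sum_i\mu_i=1-\rho .$$
Let $h_\pm=\sum_i\mu_i(B_i)_\pm$. Unbiasedness at $\pm1$ gives $1\le Kh_+-h_-$ and $1\le Kh_--h_+$, hence $h_\pm\ge\eta$. Unbiasedness at $0$ gives $h_\pm\le e(0)$. Thus $d\ge0$, $h_\pm\in[\eta,\eta+d]$, and
$$\frac1\eta\sum_i\mu_if_0(i)|B_i|=2e(0)-h_+-h_-\le2d. \tag{3}$$

By (3), some bin has absolute value at most $2d/\rho$. Some bin is at most $-1$, and for small $d$ these two bins differ. Let $V$ index the positive bins other than these two. Then $|V|\le m-2$ and $\sum_V\mu_iB_i=\eta+O(d)$.

For $i\in V$ put
$$t_i=\frac{\mu_iB_i}{\sum_{j\in V}\mu_jB_j},\qquad v_i=\min\{1/B_i,\,1/x_0\}.$$
Let $v$ be the nonincreasing profile that takes the value $v_i$ on an interval of length $t_i$. We have $P_x(i)B_i=(1\pm O(d))\,t_i(\eta+f_x(i))$.

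For $x\in\mathcal Y\cup\{1\}$, unbiasedness gives $\sum_VP_x(i)B_i\ge x+h_--O(d)$. Therefore
$$\sum_Vt_if_x(i)\ge x-O(d). \tag{4}$$
For $x\in\mathcal Y$ we have $(B_i-x)_+=B_i(1-xv_i)_+$. The function $(1-xv(s))_+$ is nondecreasing in $s$ and lies in $[0,1]$. So (4) gives
$$e(x)\ge\int_0^1\big(\eta+\mathbf 1\{s<x\}\big)(1-xv(s))_+\,ds-O(d).$$
Summing with the weights $\omega_x$ proves the bound on $J(v)$.

Next, $\sum_Vt_i(1-f_1(i))=O(d)$ by (4), and $\sum_Vt_if_0(i)=O(d)$ by (3). Also $v_i\le1/x_0$ and $t_iv_i\le(1+O(d))\mu_i/\eta$. Hence
$$\int v\le\sum_Vt_iv_if_1(i)+O(d/x_0)\le\rho+O(d/x_0),$$
$$\int v\le\sum_Vt_iv_i\big(1-f_0(i)\big)+O(d/x_0)\le\frac{1-\rho}\eta-\rho+O(d/x_0).$$
Multiply these by $1+\eta$ and $\eta$, respectively, and add. This gives $(1+2\eta)\int v\le1+O(d/x_0)$.

(b) For $x\le s^*$, let $\sigma_x$ be the image of the measure $v(s)\,ds/\kappa$ on $[0,x)$ under $s\mapsto\kappa/v(s)$. It has first moment $x$, and $\sigma_{s^*}$ has mass one. For large $R$, let $\nu$ consist of $\sigma_{s^*}$ and three further atoms:

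- capacity $1$ at $0$;
- capacity $(1-s^*+R^{-1/2})/R$ at $R$;
- capacity $(1+R^{-1/2})/R$ at $-R$.

There are $m$ atoms, $S=0$, and $Z\to1/\kappa$ as $R\to\infty$.

For $0\le x\le s^*$, let $w_x$ be $\sigma_x$ with the remaining mass at $0$. For $x>s^*$, mix $\sigma_{s^*}$ with the point $R$, giving the latter weight $(x-s^*)/(R-s^*)$. For $x=-1$, put mass $1/R$ at $-R$ and the rest at $0$. These measures lie below $\nu$ for large $R$. For $x\ge0$,
$$e(x)=\int(b-x/Z)_+\,d\lambda_x\ \longrightarrow\ \int_0^1\big(\eta+\mathbf 1\{s<x\}\big)(1-xv(s))_+\,ds .$$
At $x=0$ the limit is $\eta$. ∎

### Proof of Theorem 2

PARTITION asks whether positive integers $a_1,\dots,a_k$ admit signs with $\sum_j\pm a_j=0$. It remains NP-complete when equally many signs of each kind are required [Garey and Johnson, 1979, problem SP12]. Adding $1+\sum_ja_j$ to every integer enforces that requirement automatically. So PARTITION is NP-complete on instances with $\max_ja_j\le2\min_ja_j$. We reduce from this case.

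**The instance.** Put $m=2k+3$ and
$$\zeta=\frac{1-\kappa}{30k},\qquad o_j=1+20\zeta j,\qquad\ell_j=\frac{\kappa a_j}{3\sum_ia_io_i},\qquad\ell=\min_j\ell_j,\qquad s^*=3\sum_j\ell_j<\kappa .$$
Divide $[0,s^*)$ into intervals $I_{j,\tau}$ of length $\ell_j$, for $j\le k$ and $\tau\in\{-1,0,1\}$. Order them so that the function $\alpha$, defined as $20j+\tau$ on $I_{j,\tau}$ and $0$ on $[s^*,1]$, is nonincreasing.

Let $\varphi$ be a convex piecewise linear function with kinks at $o_j-3\zeta$, $o_j-\zeta$, $o_j+\zeta$ and $o_j+3\zeta$ for each $j$. Its five slopes around these four kinks are
$$20j-10,\quad20j-\tfrac34,\quad20j,\quad20j+\tfrac34,\quad20j+10 .$$
All kinks lie in $(1,2-\kappa)\subset(1,1/\kappa)$. The set $\mathcal Y$ has inputs of two kinds.

1. Each right endpoint $x$ of an interval $I_{j,\tau}$ is an input. Its weight is the drop of $\alpha$ at $x$, divided by $x$. These inputs are at most $s^*$.
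2. For each kink $u$, the point $1/u$ is an input. Its weight is the jump of $\varphi'$ at $u$, multiplied by $u/(1+\eta)$. These inputs exceed $s^*$.

The input $0$ receives a weight $W$ chosen below. Up to normalization, the MAE is $\Omega=We(0)+\sum_{x\in\mathcal Y}\omega_xe(x)$.

**A lower bound on $J$.** Inputs of the first kind contribute at least $\mathrm{const}(s)-(\alpha(s)+\eta\alpha(0))v$ to $\Phi(s,v)$, with equality for $v\le1/\kappa$. For $s<s^*$, inputs of the second kind contribute $\varphi(v)-(20k+10)v$ plus a constant. For $s\ge s^*$, their contribution has slope at least $-20k$.

Put $\chi=\eta\alpha(0)+20k+10$. For $s\ge s^*$ we obtain $\Phi(s,v)+\chi v\ge\Phi(s,0)+10v$. For $s\in I_{j,\tau}$, write $v=o_j+\zeta t$ and call $t$ the *offset*. By convexity of $\varphi$,
$$\Phi(s,v)+\chi v\ge\mathrm{const}_{j,\tau}-\zeta g_\tau(t),\qquad g_\tau(t)=\tau t-\tfrac34(|t|-1)_+-\tfrac{37}4(|t|-3)_+ ,$$
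with equality for $|t|\le3$.

For a profile $v$, let $G_j$ be the sum over $\tau$ of the average of $g_\tau(t)$ on $I_{j,\tau}$. Integrating the two bounds gives
$$J(v)+\chi\Big(\int v-\kappa\Big)\ge\theta+D(v),\qquad D(v)=\zeta\sum_j\ell_j\big(\tfrac52-G_j\big)+10\int_{s^*}^1v. \tag{5}$$
Here $\theta$ is a rational number computable in polynomial time. Equality holds if all offsets satisfy $|t|\le3$ and $v=0$ on $[s^*,1]$.

**Claim.** *Let $v$ take at most $2k+1$ values. Then $D(v)\ge0$. If $D(v)\le\xi\zeta\ell$, where $\xi$ is below a small absolute constant, there are signs with*
$$\int v=\kappa+\zeta\sum_j\pm\ell_j+O(\xi/x_0).$$

To prove this, let $\hat G_j\ge G_j$ be the result of giving each $I_{j,\tau}$ its best value in the range of $v$. Let $k_j$ count the values of $v$ in the zone $|v-o_j|<10\zeta$. Let $k_0=1$ if $v$ takes a value at most $1$, and $k_0=0$ otherwise. The zones are disjoint and lie above $1$, so $k_0+\sum_{j\ge1}k_j\le2k+1$.

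We have $g_{\pm1}\le3/2$ and $g_0\le0$ everywhere, and $g_\tau\le-60$ outside the zone. Hence $\hat G_j\le3$ always, and $\hat G_j\le-180$ if $k_j=0$. If $\tau=1$ and $\tau=-1$ share a value, then $\hat G_j\le0$. It follows that $\hat G_j\le0$ if $k_j=1$.

If $k_j=2$ and $\hat G_j>0$, then $\tau=0$ shares its value with exactly one of $\tau=\pm1$. The function $g_{-1}+g_0$ has maximum $1$ at $t=-1$, and $g_1$ has maximum $3/2$ at $t=3$. Both are concave, and all their slopes have absolute value at least $1/4$. The other case is the mirror image. So $\hat G_j\le5/2$. Moreover, if $\hat G_j\ge5/2-\xi$, the best offsets for $\tau=-1,0,1$ are within $4\xi$ of
$$(-1,-1,3)\qquad\text{or}\qquad(-3,1,1). \tag{6}$$

Since $\ell\le\ell_j\le2\ell$, the quantity $\ell_j(\frac52-\hat G_j)+2\ell(k_j-2)$ is nonnegative, and it is at least $\ell/2$ unless $k_j=2$. Likewise, $\frac{10}\zeta\int_{s^*}^1v+2\ell(k_0-1)$ is nonnegative, and it is at least $\ell/2$ unless $k_0=1$. The sum of all these quantities and of $\sum_j\ell_j(\hat G_j-G_j)$ is at most $D(v)/\zeta$. Thus $D(v)\ge0$.

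If $D(v)\le\xi\zeta\ell$ with $\xi$ small, then $k_0=1$ and every other $k_j$ equals $2$. Also $\int_{s^*}^1v\le\xi$, and (6) holds to within $4\xi$ for each $j$. On each interval, the best value then beats every other value of $v$ by at least $1$. So $v$ differs from the best values on a subset of $[0,s^*)$ of measure at most $\xi\ell$. The two triples in (6) sum to $1$ and $-1$, and $3\sum_j\ell_jo_j=\kappa$. This proves the claim.

**Yes-instances.** Choose the triples in (6) according to a solution of PARTITION, and put $v=0$ on $[s^*,1]$. This profile has $2k+1=m-2$ values, $\int v=\kappa$, and $J(v)=\theta$. By Lemma 8(b), $\inf\Omega\le W\eta+\theta$.

**No-instances.** Every choice of signs gives $|\sum_j\pm\ell_j|\ge\ell_1/a_1$. Choose $\xi>0$ of polynomial length so that the error term in the claim is at most $\zeta\ell_1/(2a_1)$. Put $\beta=\min\{\xi\zeta\ell,\ \zeta\ell_1/(2a_1)\}$. By (5) and the claim, every profile with at most $m-2$ values satisfies
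$$J(v)+2\chi\Big(\int v-\kappa\Big)_+\ \ge\ \theta+D(v)+\chi\Big|\int v-\kappa\Big|\ \ge\ \theta+\beta .$$

Set $W=C(\Pi+2\chi/x_0+|\theta|+\beta)$, with $C$ from Lemma 8. By Lemmas 1 and 3, it suffices to consider designs with $A\le24K$. If $d>1/C$, then $\Omega\ge W\eta+W/C\ge W\eta+\theta+\beta$. Otherwise Lemma 8(a) gives
$$\Omega\ge W\eta+\theta+\beta+d\,\big(W-C\Pi-2\chi C/x_0\big)\ge W\eta+\theta+\beta .$$

All numbers in the construction have polynomial length and can be computed in polynomial time. The gap $\beta$ between the two cases proves both assertions. ∎

### Proof of Theorem 3

Let $\mathcal X$ be a uniform grid of spacing $h$ that contains $\pm1$. The optimal worst-case variance on this grid is at most that on the interval. Interpolating a quantizer from the grid adds at most $h^2/4$ to its worst-case variance. By Lemmas 3 and 4(a), the grid optimum is at least $(\eta/13)^2$. For fixed $K$, a spacing $h=\Theta(\sqrt\delta)$ therefore costs a factor $1+\delta$.

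Lemmas 2 and 3 hold at each input separately. So do Lemmas 4 and 5, by taking $\pi$ to be a point mass. Use a single block with $H=\lceil25K\rceil+3$ rows, so that no cuts are needed.

Extend each label $(a,b)$ to a triple $(a,b,\sigma)$, where $\sigma\in\mathcal R$ stands for a variance and is zero for pieces. Add the coordinates $a((b-x)^2+\sigma)$, $x\in\mathcal X$, to the relation $\approx$ in (C1) and (C2). These coordinates are additive over measures. Rounding a triple changes each of them by a relative amount $O(\gamma)$, so after refining $\mathcal R$ by a constant factor, both parts of the proof of Lemma 7 still construct a plan and a design as before.

By (1), the variance at $x$ is
$$Z\Big(\int(b-x)^2\,dw_x+\eta\int(b-x)^2\,d\nu\Big)-\Big(\eta\int(b-x)\,d\nu\Big)^2 .$$
Estimate the first integral by the sum of the new coordinates of $\mathsf r_s$ and $\mathsf l_{s+T}$, where $s$ is the first cell that $x$ uses. Estimate $Z$ and the other two integrals from the last running sum. In both directions of Lemma 7, the resulting estimate has error $O(\delta)\,Z\int(b-x)^2\,d\lambda_x$. By Lemma 4(a), this is $O(\delta)$ times the variance at $x$.

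Define the score as the largest of these estimates. Once the last running sum is fixed, each estimate depends on one column. A minimum-score plan is therefore a bottleneck path in the graph of Theorem 1, whose size is polynomial in $m$ and $1/\delta$ for fixed $K$. Rescaling $\delta$ completes the proof. ∎
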